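# A Complexity Threshold for M-Stationary Points of a Discretized Nonsmooth Elliptic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic program with linear complementarity constraints obtained from the five-point discretization, with mesh size $h$, of a tracking problem for $-\Delta y+\max(0,y)=u$ on the unit square. The weights are identity matrices and there are no control constraints. For every fixed rational regularization parameter $\alpha>0$, computing an M-stationary point from the desired state and control is PLS-complete. This remains true for bounded, efficiently computable $\alpha\ge h^\beta$ with $\beta<4$, and it is PLS-hard even to come within an inverse polynomial distance of such a point. In contrast, for $\alpha=O(h^4)$ we compute an exact local minimizer in polynomial time.

**Key words:** Complementarity constraints, M-stationary points, nonsmooth optimal control, polynomial local search.

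## 1 Introduction

Chen and Ye [4] studied the programs

$$
\begin{array}{ll}\min&\frac12(y-y_d)^TH(y-y_d)+\frac\alpha2(u-u_d)^TM(u-u_d)\\ \text{s.t.}&Ay+D\max(0,y)=Nu,\quad Bu\le b,\end{array}\tag{1.1}
$$

whose state equation is the complementarity constraint $0\le Nu-Ay\perp Nu-Ay-Dy\ge0$. They gave a Newton-like method that reaches certain M-stationary points in one step from a nearby start, and proposed combining it with a global method. We ask whether any global method can be efficient on the discretized elliptic problems that motivate (1.1).

We take the simplest such problem in two dimensions. Let $h=1/(n+1)$. Let $A_0$ be the five-point matrix on the nodes $\{1,\dots,n\}^2$ with Dirichlet boundary conditions, and put $A=h^{-2}A_0$. The problem is

$$
\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2\qquad\text{s.t.}\qquad Ay+\max(0,y)=u. \tag{1.2}
$$

Its continuous counterpart is analyzed in [5]. Since $N=I$, the MPEC linear independence constraint qualification holds at every feasible point. By [4, Lemma 2.2 and Definition 3.1], the usual stationarity conditions take the following form.

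**Definition 1.1** *Let $(y,u)$ be feasible for (1.2) and let $s=\alpha(u-u_d)$. We call $y$ C-stationary if*

$$
y-y_d+(A+\chi)s=0\tag{1.3}
$$

*for a diagonal matrix $\chi$ with entries $\chi_i\in[0,1]$, where $\chi_i=1$ if $y_i>0$ and $\chi_i=0$ if $y_i<0$. We call it M-stationary if in addition $\chi_i\in\{0,1\}$ whenever $s_i<0$, and S-stationary if in addition $y_i\ne0$ whenever $s_i<0$.*

The class PLS [11] consists of the local search problems in which an initial solution, the cost of a solution, and an improving neighbor (if there is one) can be computed in polynomial time. A polynomial algorithm for one PLS-complete problem would give one for all problems in PLS. We prove two results.

* Let $\alpha$ be a positive rational constant or, more generally, a bounded and efficiently computable function of $n$ with $\alpha\ge h^\beta$, $\beta<4$. Then computing an M-stationary point of (1.2) is PLS-complete. For data in $[-1,1]$ and a suitable constant $q$, it is PLS-hard to come within distance $h^q$ of one (Theorem 5.2).
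* If $\alpha=O(h^4)$, an exact local minimizer of (1.2) can be computed in polynomial time for all rational $y_d,u_d$ (Theorem 3.1).

Thus, unless all of PLS is solvable in polynomial time, the problem with $\alpha$ of order $h^\beta$, $\beta\ge0$, is tractable exactly when $\beta\ge4$.

Methods for M-stationary or B-stationary points of complementarity programs include the semismooth Newton method of [8] and the randomized branch methods of [10]. On the side of lower bounds, finding a local minimizer of a quadratic program over a polytope is NP-hard [2], and testing stationarity of piecewise affine functions is hard [17]. The closest work is that of Fearnley, Goldberg, Hollender and Savani [7]. They proved that finding a KKT point of a box-constrained quadratic program is complete for the subclass CLS of PLS. Polynomially bounded coefficients are studied in [6], and second-order stationarity is related to PLS in [12].

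Those reductions are free to choose the matrices or the circuit that define the problem. In (1.2) no matrix can be chosen, the condition numbers are polynomial in $n$, and the nonlinearity is a small lower-order term. We show that $y_d$ and $u_d$ alone suffice to make (1.2) simulate planar networks of nonconvex one-dimensional potentials, on polynomially many scales at once (Theorem 5.1).

We write $t^\pm=\max(0,\pm t)$, componentwise for vectors, and $\|\cdot\|$ for the Euclidean norm. The projection of $t$ onto $[a,b]$ is $\operatorname{mid}(a,t,b)$. Data are rational and running times refer to the bit model.

## 2 M-stationary points and local minimizers

Let $f(y)$ be the objective of (1.2) with $u=Ay+y^+$. For a given $y$ put

$$
s=s(y)=\alpha(Ay+y^+-u_d),\qquad a=y-y_d+As,\qquad \psi_i(t)=a_i(t-y_i)+s_i(t^+-y_i^+).
$$

Let $\kappa=\lceil1+\alpha(8h^{-2}+1)^2\rceil$.

**Lemma 2.1** *Let $\Delta=y'-y$, and write $(y')^+-y^+=\Lambda\Delta$ with a diagonal matrix $0\le\Lambda\le I$. Then*

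$$
f(y')-f(y)=\sum_i\psi_i(y'_i)+\tfrac12\Delta^TQ\Delta,\qquad Q=I+\alpha(A+\Lambda)^2,\tag{2.1}
$$

$$
\|s(y')-s(y)\|\le\kappa h^2\|\Delta\|.\tag{2.2}
$$

*The absolute row sums of $Q$ are at most $\kappa$. Moreover, the following are equivalent: $y$ is a local minimizer; each $\psi_i$ is nonnegative near $y_i$; $y$ is S-stationary.*

**Proof:** The control changes by $(A+\Lambda)\Delta$, and the absolute row sums of $A+\Lambda$ are at most $8h^{-2}+1$. This gives (2.1), (2.2) and the bound on $Q$. The first equivalence follows from (2.1). If $y_i\ne0$, then $\psi_i\ge0$ near $y_i$ is the $i$th equation of (1.3). If $y_i=0$, it means $a_i\le0\le a_i+s_i$, that is, $s_i\ge0$ and $a_i+\chi_is_i=0$ for some $\chi_i\in[0,1]$. ∎

For a sign vector $\sigma$, let $y^\sigma$ minimize $f$ on the orthant $\{y:\sigma_iy_i\ge0\ \forall i\}$. This is a strictly convex quadratic program. Hence $y^\sigma$ has polynomial length, uniformly in $\sigma$, and can be computed in polynomial time [13].

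**Proposition 2.1** *Computing a local minimizer of (1.2), and hence an M-stationary point, is in PLS.*

**Proof:** Minimize $f(y^\sigma)$ under changes of one sign. Suppose that $y=y^\sigma$ is not a local minimizer. By Lemma 2.1 there is an $i$ with $y_i=0$ such that $\psi_i$ has negative slope in the direction $-\sigma_i$. Changing $\sigma_i$ then lowers the cost. ∎

## 3 A polynomial method for small regularization

We work with *pairs* $(\sigma,y)$ satisfying $\sigma_iy_i\ge0$, and with merit functions $E(\sigma,y)=f(y)+\sum_ic_i(\sigma_i)$. The terms $c_i$ charge for revising earlier choices of sign. They accumulate as the penalties do in the Borwein–Preiss principle [3]. We also use the shifting argument of Hochbaum and Maass [9]. Put

$$
\epsilon=1/(2000\kappa),\qquad r=2000\kappa^2 .
$$

A *move* changes a pair only within an $r\times r$ square of nodes.

**Lemma 3.1** *Let $y=y^\sigma$. Suppose that no move lowers $E(\sigma,y)$ by more than $\delta^2$, and that*

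$$
\bar c_i:=|c_i(1)-c_i(-1)|\le(s_i^-)^2/(10\kappa)\quad\text{for all }i.\tag{3.1}
$$

*(i) If $s_i<0$ and $s_i^2>5\kappa\delta^2$, then $|y_i|>|s_i|/(5\kappa)$.*

*(ii) For every pair $(\sigma',y')$,*

$$
E(\sigma',y')-E(\sigma,y)\ge\epsilon\|y'-y\|^2-24\epsilon\sum_{\sigma_i'\ne\sigma_i}(s_i^-)^2-2n^2\delta^2 .
$$

**Proof:** (i) Suppose that $|y_i|\le|s_i|/(5\kappa)$. Change $\sigma_i$ and replace $y_i$ by $t=y_i-\sigma_i|s_i|/\kappa$. Optimality on the orthant gives $a_i+s_i\ge0$ if $\sigma_i=1$, and $a_i\le0$ if $\sigma_i=-1$. In both cases $\psi_i(t)\le-s_i^2/\kappa+|s_iy_i|$. Thus $E$ changes by at most

$$
\left(-1+\tfrac15+\tfrac12+\tfrac1{10}\right)s_i^2/\kappa<-\delta^2,
$$

a contradiction.

(ii) Write $E'-E$ for the left side and $\Delta=y'-y$. Partition the nodes by a randomly shifted grid of $r\times r$ squares. By (2.1), $E'-E$ is the sum of the changes caused by the individual squares, plus the terms $\frac12Q_{ij}\Delta_i\Delta_j$ with $i,j$ in different squares. Nodes with $Q_{ij}\ne0$ are at most two steps apart, so they are separated with probability at most $2/r$. Taking expectations and using $\kappa/r=\epsilon$, we get

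$$
E'-E\ge-\epsilon\|\Delta\|^2-n^2\delta^2.\tag{3.2}
$$

Next, if $\sigma_i'=\sigma_i$, then $\psi_i(y_i')\ge0$ by optimality on the orthant. Otherwise let $\tau=1/(4\kappa)$ and $t=y_i+\tau\Delta_i$. The move from $y_i$ to $t$ and the definition of $\psi_i$ give

$$
-\delta^2-\bar c_i-\tfrac\kappa2\tau^2\Delta_i^2\le\psi_i(t)\le\tau\psi_i(y_i')+\tau s_i^-|\Delta_i| .
$$

Using $s_i^-|\Delta_i|\le\Delta_i^2/8+2(s_i^-)^2$ and (3.1), we obtain

$$
\psi_i(y_i')-\bar c_i\ge-\Delta_i^2/4-3(s_i^-)^2-4\kappa\delta^2.
$$

Since $\Delta^TQ\Delta\ge\|\Delta\|^2$,

$$
E'-E\ge\tfrac14\|\Delta\|^2-3\sum_{\sigma'_i\ne\sigma_i}(s_i^-)^2-4\kappa n^2\delta^2.\tag{3.3}
$$

Now add $1-8\epsilon$ times (3.2) to $8\epsilon$ times (3.3). ∎

**Method 3.1** Let $t_1$ be the least positive integer with $\epsilon t_1^2\ge f(0)$. Put $t_{k+1}=t_k/n^2$, $T_1=\infty$ and $T_{k+1}=60\kappa nt_k$. Start from any $(\sigma,y^\sigma)$ with $E_1=f$. Stage $k$ has two steps.

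1. While some move lowers $E_k$ by more than $\epsilon t_k^2$, adopt its sign vector $\sigma$ and pass to $(\sigma,y^\sigma)$. Call the result $(\sigma^k,y^k)$. Stop if $y^k$ is S-stationary.
2. For each $i$ with $t_k\le s_i^-(y^k)\le T_k$, add $24\epsilon\,s_i^-(y^k)^2$ to $c_i(-\sigma_i^k)$. This defines $E_{k+1}$.

**Theorem 3.1** *A local minimizer of (1.2) can be computed exactly in time $2^{O(\kappa^4)}$ times a polynomial in the input length. In particular, the time is polynomial if $\alpha=O(h^4)$.*

**Proof:** If $n\le120\kappa$, enumerate the orthants. Otherwise use Method 3.1. Let $\mathcal S_k$ be the set of pairs at which $E_{k+1}\le E_{k+1}(\sigma^k,y^k)$. New charges are nonnegative and vanish at the current pair. Hence the sets $\mathcal S_k$ decrease, and $\mathcal S_k$ contains all later iterates.

We show by induction that (3.1) holds for $E_k$ at $y^k$, and that

$$
E_{k+1}(\sigma',y')-E_{k+1}(\sigma^k,y^k)\ge\epsilon\|y'-y^k\|^2-26\epsilon n^2t_k^2\quad\text{on }\mathcal S_k.\tag{3.4}
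$$

Note that (3.4) implies $\|y'-y^k\|\le6nt_k$ on $\mathcal S_k$.

Suppose that $i$ was charged in a stage $l<k$. By (2.2) and (3.4), $s_i$ afterwards stays within $6\kappa t_l/n<t_l/2$ of $s_i(y^l)$. So $s_i^-$ remains at least $s_i^-(y^l)/2\ge t_l/2>T_{l+2}$. Therefore $i$ is charged at most twice, and $\bar c_i\le192\epsilon\,s_i^-(y^k)^2$. This proves (3.1).

Suppose next that $s_i^-(y^k)>T_k$, so that $k\ge2$. Lemma 3.1(i), with $\delta^2=\epsilon t_k^2$, gives $|y_i^k|>12nt_{k-1}$. Any two states in $\mathcal S_{k-1}$ are within $12nt_{k-1}$ of each other, so $\sigma_i$ is constant on $\mathcal S_k$. In Lemma 3.1(ii), the new charges cancel the terms with $t_k\le s_i^-\le T_k$. The remaining terms total at most $24\epsilon n^2t_k^2$. This proves (3.4).

Stage 1 makes no move, and by (3.4) every later stage makes at most $26n^6$ moves. A best move is found by solving at most $n^22^{r^2}$ convex quadratic programs.

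There is a $\zeta>0$ of polynomial length such that, at every $y^\sigma$, each nonzero number among $a_i$, $s_i$, $a_i+s_i$ has modulus at least $\zeta$. After polynomially many stages, $5\kappa\epsilon t_k^2<\zeta^2$. If then $y^k_i=0$, Lemma 3.1(i) gives $s_i\ge0$, so $\bar c_i=0$. A negative one-sided slope of $\psi_i$ would give a move that gains at least $\zeta^2/(2\kappa)$, which is impossible. If $y_i^k\ne0$, then $\psi_i$ vanishes near $y_i^k$. By Lemma 2.1 the method stops at a local minimizer. ∎

## 4 Graded programs

The state equation will reproduce a prescribed force only to inverse polynomial *relative* accuracy. We therefore need a hard problem in which each variable has its own scale and tolerates errors of that relative size.

We start from local MAX-CUT. Given a graph with $\nu$ vertices and positive integer weights, the task is to find a cut whose weight cannot be increased by moving one vertex. This problem is PLS-complete [16]. In this section "polynomial" refers to the length of that instance, "bounded" means bounded by an absolute constant, and all constructions take polynomial time.

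Geometrically decreasing weights and duplicated registers are standard tools in local search reductions [14, 16]. The next lemma combines them so that each bit interacts only with bits of comparable weight.

**Lemma 4.1** *One can construct bits $x_1,\dots,x_m\in\{\pm1\}$ with levels $\ell(i)\in\{1,\dots,L\}$, and a function*

$$
\varphi(x)=\sum_{\ell=1}^L4^{-\ell}\varphi_\ell(x)+\frac1{16}\sum_i4^{-\ell(i)}x_i,
$$

*with the following properties. Each $\varphi_\ell$ takes polynomially bounded integer values, depends only on the levels $\ell-1,\ell,\ell+1$, and has a Boolean circuit of logarithmic depth and fan-in two. If no single flip lowers $\varphi(x)$, then the bits of level 1 encode a locally maximal cut.*

**Proof:** Choose $L$ so that the total edge weight is below $2^{L-1}$. For a cut $\zeta$, put $J(\zeta)=0$ and $S(\zeta)=\zeta$ if it is locally maximal. Otherwise let $J(\zeta)$ be $2^{L-1}$ plus the weight of the uncut edges, and let $S(\zeta)$ be the first improving neighbor. Thus $J(S(\zeta))<J(\zeta)$ unless $J(\zeta)=0$. Put $J_\ell=\lfloor J/2^{L-\ell}\rfloor$, so that $J_0=0$.

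Level $\ell$ consists of two registers of $\nu$ bits and one selector bit. Let $\zeta_\ell$ be the cut in the selected register, and call the other register the spare. Fix any cut $\zeta_0$ and put $\zeta_{L+1}=S(\zeta_L)$. The *target* of level $\ell$ is whichever of $\zeta_{\ell-1},\zeta_{\ell+1}$ has the smaller value of $J$, the former in case of a tie. Let $d_\ell$ be the Hamming distance from the spare to the target, and define

$$
e_\ell=\operatorname{mid}\big(-1,\ J_\ell(\zeta_\ell)-2J_{\ell-1}(\zeta_{\ell-1}),\ 2\big),\qquad\varphi_\ell=28\nu e_\ell+d_\ell .
$$

Iterated addition and comparison have circuits of logarithmic depth [18, Chapter 3], and hence so does $\varphi_\ell$.

Suppose that no flip lowers $\varphi$. A spare bit affects only $d_\ell$ and its own linear term, so every spare equals its target. If flipping the selector of level $\ell$ lowered $e_\ell$, then $4^\ell\varphi$ would change by at most

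$$
-28\nu+\tfrac34\cdot28\nu+\left(4+1+\tfrac14\right)\nu+\tfrac18<0.
$$

Since $e_\ell$ is monotone in $J(\zeta_\ell)$, it follows that $e_\ell$ cannot be lowered by replacing $\zeta_\ell$ with $\zeta_{\ell-1}$ or with $\zeta_{\ell+1}$.

The first replacement shows that $e_\ell\le1$ for all $\ell$. If $e_\ell\ge0$, the second shows that

$$
J_\ell(\zeta_{\ell+1})\ge J_\ell(\zeta_\ell),\tag{4.1}
$$

and hence $e_{\ell+1}\ge0$ if $\ell<L$. As $e_1\ge0$, (4.1) holds for every $\ell$. For $\ell=L$ it gives $J(\zeta_L)=0$. Applying it for $\ell=L-1,\dots,1$ gives $J_1(\zeta_1)=0$, so $\zeta_1$ is locally maximal. ∎

**Definition 4.1** *A graded program has the form*

$$
\min\ \Phi(z)=\sum_t4^{-\ell(t)}\big(p_t(z)-|k_t(z)|\big)\qquad\text{s.t.}\quad|z_i|\le B_i .
$$

*Each variable and each term has a level. The $p_t,k_t$ are polynomials of bounded degree in variables whose levels differ from $\ell(t)$ by a bounded amount. The numbers of variables and terms, the coefficients, and the integers $B_i$ are polynomially bounded.*

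*Put $w_i=4^{-\ell(i)}$. For signs $\sigma_t\in\{\pm1\}$, let $\Phi_\sigma$ be $\Phi$ with $|k_t|$ replaced by $\sigma_tk_t$. A feasible $z$ is an $\varepsilon$-solution if there are signs with $\sigma_tk_t(z)\ge-\varepsilon$ for all $t$ and*

$$
\partial_i\Phi_\sigma(z)\ge-\varepsilon w_i\ \text{ if }z_i<B_i,\qquad\partial_i\Phi_\sigma(z)\le\varepsilon w_i\ \text{ if }z_i>-B_i .
$$

We use the same notion of $\varepsilon$-solution when the degrees are not bounded.

Consider a graded program $\Phi(z,r)$ and equations $r_j=q_j(z,r_1,\dots,r_{j-1})$, with solution $r(z)$. We call the equations *admissible* if the following conditions hold.

(a) The $q_j$ are polynomials of bounded degree with polynomially bounded coefficients, and $|q_j|\le B_j-1$ on the feasible box.

(b) Each $r_j$ depends, directly or indirectly, only on variables whose levels differ from its own by a bounded amount.

(c) The matrix $(I-\bar Q)^{-1}$ has polynomially bounded entries, where $\bar Q_{jl}$ is the maximum of $|\partial q_j/\partial r_l|$ on the box.

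That gate penalties perform backpropagation is the idea of [7]. We need a version with polynomial penalty parameters.

**Lemma 4.2** *Let the equations be admissible and let $\varepsilon$ be inverse polynomial. There is a polynomially bounded $K_0$, depending only on $\varepsilon$ and the above bounds, with the following property. If all $K_j\ge K_0$ and $(z,r)$ is a $1/K_0$-solution of*

$$
\Phi(z,r)+\tfrac12\sum_jw_jK_j\big(r_j-q_j(z,r)\big)^2,
$$

*then $z$ is an $\varepsilon$-solution of $\Phi(z,r(z))$.*

**Proof:** Let $P$ denote polynomial bounds independent of the $K_j$, and put $\mu_j=w_jK_j(r_j-q_j)$. The derivative with respect to $r_j$ is

$$
\partial_j\Phi_\sigma+\mu_j-\sum_{l>j}\mu_l\partial_jq_l.
$$

If $\mu_j>0$ then $r_j>-B_j$, and if $\mu_j<0$ then $r_j<B_j$. In either case the corresponding inequality of Definition 4.1 gives $|\mu_j|\le Pw_j+\sum_l\bar Q_{lj}|\mu_l|$.

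By (b) and (c), $|\mu_j|\le Pw_j$. Hence $|r_j-q_j|\le P/K_0$, and by (c) again $\|r-r(z)\|\le P/K_0$. For large $K_0$, (a) shows that each $r_j$ is interior, so its derivative has modulus at most $w_j/K_0$. Solving these relations for $\mu$, we find that the derivative with respect to $z_i$ is within $Pw_i/K_0$ of the $i$th component of

$$
\Gamma(z,r)=\nabla_z\Phi_\sigma+q_z^T(I-q_r^T)^{-1}\nabla_r\Phi_\sigma .
$$

By (a)–(c), $\Gamma_i/w_i$ and the $k_t$ have polynomial Lipschitz constants. Finally, $\Gamma(z,r(z))$ is the gradient of $\Phi_\sigma(z,r(z))$. It suffices to take $K_0\ge P/\varepsilon$. ∎

The next lemma is where it matters that the $\sigma_t$ are signs rather than numbers in $[-1,1]$.

**Lemma 4.3** *One can construct a graded program and an inverse polynomial $\varepsilon$ with the following properties. Its variables include $x_1,\dots,x_m\in[-1,1]$, and each nonzero $k_t$ is a single variable of level $\ell(t)$, different for different $t$. In every $\varepsilon$-solution, $x\in\{\pm1\}^m$ and no flip lowers $\varphi(x)$.*

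**Proof:** Write all circuits with NAND gates, where $1$ stands for true. Give each gate a variable in $[-2,2]$. If its inputs are $a$ and $b$, its equation is

$$
r=\tfrac12\big(1-\vartheta(a)-\vartheta(b)-\vartheta(a)\vartheta(b)\big),\qquad\vartheta(t)=\tfrac12(3t-t^3).
$$

The function $\vartheta$ fixes $\pm1$ and maps $[-2,2]$ into $[-1,1]$. Each circuit below reads boundedly many consecutive levels, and its gates receive one of these levels. Since the depth is logarithmic, the equations are admissible. They extend $\varphi_\ell$ to a smooth function $\hat\varphi_\ell$ on the cube.

Let $I_i\hat\varphi_\ell$ be the linear interpolation of $\hat\varphi_\ell$ between $x_i=-1$ and $x_i=1$, formed with two more copies of the circuit. Define $F$ by the formula for $\varphi$, with $\varphi_\ell$ replaced by

$$
\hat\varphi_\ell+\sum_{|\ell(i)-\ell|\le1}(I_i\hat\varphi_\ell-\hat\varphi_\ell).
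$$

Write $i\sim j$ if $i\ne j$ and $|\ell(i)-\ell(j)|\le2$. If $x_j=\pm1$ for all $j\sim i$, then $2\partial_iF$ is the change of $\varphi$ when $x_i$ goes from $-1$ to $1$. This change is an odd multiple of $w_i/8$, so in this case

$$
|\partial_iF|\ge w_i/16.\tag{4.2}
$$

In the same way, let $b_i(x)\in[0,m]$ extend the function that equals $i$ if flipping $x_i$ lowers $\varphi$, and $0$ otherwise. Put $w_{ij}=\min(w_i,w_j)$ and

$$
T=\sum_i\sum_{j\sim i}w_ix_i(1-x_i^2)(1-x_j^2).
$$

Choose a polynomially bounded $P\ge m$ such that, on the cube, $Pw_i$ bounds $|\partial_iF|$, $|\partial_iT|$ and $\sum_j\sum_{l\sim j}w_{jl}|\partial_i(x_jb_j)|$. Set $\theta=1/(6400P^3)$, $\varepsilon=\theta/2$, $\xi_i=x_i(1-\theta b_i)$, and

$$
\Phi=F+4PT-50P^2\sum_{i<j,\ i\sim j}w_{ij}\big(|\xi_i+\xi_j|+|\xi_i-\xi_j|\big).
$$

Let $x$ be an $\varepsilon$-solution of $\Phi$. In $\Phi_\sigma$, the two absolute values of a pair together become $2\varsigma\xi_i$ or $2\varsigma\xi_j$ with $\varsigma=\pm1$. In the first case we say that the pair *selects* $i$ with sign $\varsigma$, and likewise for $j$. If it selects $i$, the sign conditions give

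$$
\varsigma\xi_i\ge|\xi_j|-\varepsilon.\tag{4.3}
$$

Let $\mu_i\in\frac1{16}\mathbb Z$ be the sum of $\varsigma w_{ij}/w_i$ over the pairs that select $i$. Then

$$
\big|\partial_i\Phi_\sigma-\partial_iF-4P\partial_iT+100P^2\mu_iw_i\big|\le w_i/64.\tag{4.4}
$$

Call $i$ *interior* if $|x_i|<1$. Since $100P^2/16>P+4P^2+1/32$, (4.4) forces $\mu_i=0$ for every interior $i$.

Suppose that $i\sim j$ are both interior and that their pair selects $i$. As $\mu_i=0$, the index $i$ is selected with both signs. By (4.3), $|\xi_i|\le\varepsilon$ and $|\xi_j|\le2\varepsilon$, so $|x_i|,|x_j|\le4\varepsilon$. This holds for every adjacent interior pair. Consequently

$$
\partial_iT=w_i(1-3x_i^2)\sum_{l\sim i}(1-x_l^2)-2x_i\sum_{l\sim i}w_lx_l(1-x_l^2)\ge w_i/2 .
$$

Now (4.4) gives $\partial_i\Phi_\sigma>\varepsilon w_i$, a contradiction.

Thus all neighbors of an interior $i$ are at $\pm1$. Then $\partial_iT=0$, and (4.2) and (4.4) give another contradiction. Hence $x\in\{\pm1\}^m$.

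Suppose that some flip lowers $\varphi(x)$, and let $i$ be the largest such index. Then $|\xi_i|\le|\xi_j|-\theta$ for all $j\ne i$, so by (4.3) no pair selects $i$. From (4.2) and (4.4) we get $x_i\partial_i\Phi_\sigma\ge3w_i/64$. This contradicts Definition 4.1.

Finally, introduce one more variable for each argument $50P^2(\xi_i\pm\xi_j)$, and apply Lemma 4.2 to these variables and the gates. ∎

**Definition 4.2** *A plane program of size $P$ has at most $P$ variables, indexed by a set $V\subset[1,P]^2$ whose distinct points are at distance $1$ or at least $\sqrt2$. Its levels satisfy $1\le\ell(v)\le P$ and $|\ell(v)-\ell(w)|\le2\|v-w\|$. With $\omega_v=2^{-\ell(v)}$, its objective is*

$$
\sum_v\omega_v^2\big(p_v(z_v)-k_v|z_v|\big)+\sum_{\{v,w\}:\,\|v-w\|=1}\omega_v\omega_wz_vz_w,\qquad|z_v|\le B_v\le P.
$$

*Here $k_v\in\{0\}\cup[1/P,1]$, and $p_v$ is a polynomial of bounded degree with $|p_v'|,|p_v''|\le P$ on $[-B_v,B_v]$.*

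**Theorem 4.1** *One can construct a plane program of polynomial size $P$ whose variables include $x_1,\dots,x_m$, with their original levels and bounds, such that in every $1/P$-solution $x\in\{\pm1\}^m$ and the bits of level 1 encode a locally maximal cut.*

**Proof:** Starting from Lemma 4.3, we apply Lemma 4.2 three times. All new equations are linear, and the bounds $B_j$ are chosen successively so that (a) holds. Conditions (b) and (c) will be evident. The auxiliary variables of Steps 2 and 3 are classical analogues of the mediators in [15].

*Step 1: pairwise interactions.* By the polarization identity

$$
z_1\cdots z_d=\frac1{2^dd!}\sum_{e\in\{\pm1\}^d}e_1\cdots e_d\,(e_1z_1+\dots+e_dz_d)^d,
$$

each monomial is a combination of powers of linear forms. Introduce a variable for each form. The penalized objective consists of univariate terms and products $c_{ij}z_iz_j$. Here $c_{ij}=0$ unless $|\ell(i)-\ell(j)|\le c$, for a constant $c$.

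*Step 2: removing crossings.* Number the variables in order of level. For each $(i,j)$ with $|\ell(i)-\ell(j)|\le c$, place a cell of five variables of level $\ell(i)$. Its center is at $(18i,18j)$, and its terminals $z_N,z_S,z_E,z_W$ lie at distance 6 in the four axis directions. The cells of each row and column form an interval containing the diagonal cell.

The center of cell $(i,i)$ is $z_i$. Going outward from it, let each north or south terminal of column $i$ copy its predecessor, and do the same for the east and west terminals of row $i$. In an off-diagonal cell, give the center the equation $z_C=z_N+z_S+z_E+z_W$. For $i<j$, replace $c_{ij}z_iz_j$ by $c_{ij}z_Nz_E$ in cell $(i,j)$.

Use one penalty parameter for all these equations. The three penalties within an off-diagonal cell add up to a multiple of

$$
(z_N-z_S)^2+(z_E-z_W)^2+(z_C-z_N-z_S-z_E-z_W)^2,
$$

in which $z_Nz_S$ and $z_Ez_W$ cancel. Each remaining product joins a center to a terminal, two facing terminals of neighboring cells, or two consecutive terminals of one cell. Draw the first two kinds as segments of length 6. Draw the third kind as two such segments through the corner of the cell. These paths do not cross.

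*Step 3: unit interactions.* After halving the tolerance, we may delete all products whose coefficients, relative to the weights of their variables, are below a suitable inverse polynomial.

Consider a remaining product $c'z_az_b$. Let $z_a=r_0,r_1,\dots,r_d=z_b$ be variables at the integer points of its path, and give the inner ones the level of $a$. We can arrange that $(-1)^dc'<0$. Indeed, on a segment from $(0,0)$ to $(6,0)$, replacing $(3,0)$ by the two points $(5/2,\sqrt3/2)$ and $(7/2,\sqrt3/2)$ increases $d$ by one. In the resulting point set, consecutive points of a path are at distance 1, and all other distances are at least $\sqrt2$.

Replace the product by $(-1)^dc'r_{d-2}z_b$. With $t=|c'|/(K\omega_a\omega_b)$, add the penalties

$$
\frac{K\omega_a^2}2\sum_{l=1}^{d-2}(r_l+r_{l-1})^2+\frac{K\omega_a^2}{2t}\Big(r_{d-1}+t\,r_{d-2}+t\,\frac{\omega_b}{\omega_a}z_b\Big)^2 .
$$

For large $K$ we have $t\le1$, so the bounds in Lemma 4.2 do not depend on $K$. Also $K/t$ is polynomially bounded. The product $r_{d-2}z_b$ cancels, and every unit edge $\{v,w\}$ has coefficient $K\omega_v\omega_w$. Divide the objective and the tolerance by $K$.

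Each point has the level $\ell(i)$ of an index $i$ such that $18i$ is within 12 of its first coordinate. Consecutive indices differ in level by at most one. This gives the condition on levels in Definition 4.2. Lemmas 4.1–4.3 complete the proof. ∎

## 5 Simulation by the state equation

In this section we make the following assumption.

**(A)** *The numbers $\alpha=\alpha_n$ form a bounded sequence of positive rationals, computable in time polynomial in $n$, and $\alpha_n\ge h^\beta$ for some $\beta<4$ and all large $n$.*

Every positive rational constant satisfies (A).

The leading part of (1.3) is a discrete plate equation. The data let us attach to each node a force that switches at a prescribed displacement. Most of these forces will imitate an elastic foundation, which makes the response to a point load decay exponentially and change sign. The others will carry the variables of a plane program.

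For $\lambda\ge1$, let $G$ be the convolution kernel of $(\lambda^4A_0^2+I)^{-1}$ on $\mathbb Z^2$. Its continuous analogue is

$$
g(\|x\|)=\frac1{4\pi^2}\int_{\mathbb R^2}\frac{e^{ix\cdot\xi}}{1+\|\xi\|^4}\,d\xi .
$$

The function $g$ is Lipschitz, and $g(0)=1/8$. Since $(1+t^2)^{-1}=-\operatorname{Im}(t+i)^{-1}$, we have $g=-\operatorname{kei}/(2\pi)$, where $\operatorname{kei}$ is the Kelvin function. By [1, Section 9.10],

$$
g(\rho)=(8\pi\rho)^{-1/2}e^{-\rho/\sqrt2}\big(\sin(\rho/\sqrt2+\pi/8)+O(1/\rho)\big),\qquad\rho\to\infty.\tag{5.1}
$$

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Lemma 5.1** *For every $j\in\mathbb Z^2$ and every neighbor $j'$ of $j$,*

$$
\lambda^2|G(j)|+\lambda^3|G(j)-G(j')|+\lambda^{1/2}\big|\lambda^2G(j)-g(\|j\|/\lambda)\big|\le Ce^{-c\|j\|/\lambda}.
$$

**Proof:** Put $a(\xi)=\lambda^2\big(4-2\cos(\xi_1/\lambda)-2\cos(\xi_2/\lambda)\big)$. Then

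$$
\lambda^2G(j)=\frac1{4\pi^2}\int_{[-\pi\lambda,\pi\lambda]^2}\frac{e^{i\xi\cdot j/\lambda}}{1+a(\xi)^2}\,d\xi .
$$

On this square, $4\|\xi\|^2/\pi^2\le a(\xi)\le\|\xi\|^2$, and $|a(\xi+i\zeta)-a(\xi)|\le C\|\zeta\|(1+\|\xi\|)$ for $\|\zeta\|\le1$. Hence, for a small $c$,

$$
|1+a(\xi+i\zeta)^2|\ge(1+\|\xi\|^4)/C\qquad\text{whenever }\|\zeta\|\le c.
$$

By periodicity we may shift the integration by $icj/\|j\|$, which bounds the first term. For the second term the integrand has an extra factor of size at most $C(1+\|\xi\|)/\lambda$, and the integral is still uniformly convergent.

Finally, $0\le\|\xi\|^2-a(\xi)\le\|\xi\|^4/\lambda^2$ gives $|\lambda^2G(j)-g(\|j\|/\lambda)|\le C/\lambda$. Take the geometric mean of this bound and the exponential bounds for $G$ and $g$, and decrease $c$. ∎

**Theorem 5.1** *Assume (A), and let the integer $P$ exceed a constant depending only on the sequence $(\alpha_n)$. Given a plane program of size $P$, one can compute in polynomial time $n$, $y_d$, $u_d$ and nodes $j_v$, $v\in V$, with the following properties. The numbers $n$, $\|y_d\|_\infty$ and $\|u_d\|_\infty$ are bounded by a polynomial in $P$. For every M-stationary point $y$ of (1.2),*

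$$
z_v=\operatorname{mid}(-B_v,\ y_{j_v}/\omega_v,\ B_v)
$$

*is a $1/P$-solution of the plane program.*

**Proof:** *Step 1: parameters.* Put

$$
\eta=P^{-20},\qquad b=P^{11},\qquad\lambda=P^{40},\qquad n=P^{\lceil181/\min(2,4-\beta)\rceil}.
$$

Then $b/\lambda$, $\lambda^{-1/2}$ and $\lambda^4(h^2+h^4/\alpha)$ are all at most $\eta$.

Choose an integer $\rho\in[20\ln P,\,20\ln P+9]$ with $\sin(\rho/\sqrt2+\pi/8)\le-1/2$, and a rational $\gamma$ within $\eta$ of $-8g(\rho)$. By (5.1),

$$
P^{-15}\le\gamma\le P^{-14},\qquad e^{-\rho}\le\eta.\tag{5.2}
$$

Let the *site* $j_v$ be a node within distance 1 of $\lambda\rho v$. Partition the grid into blocks of $b\times b$ nodes. Different sites lie in different blocks.

*Step 2: prescribing forces.* Let $\theta,d,d^0$ be vectors to be chosen. Put $\mu=\alpha h^{-4}\lambda^{-4}$, $\bar y=-\theta$, and

$$
u_d=A\bar y+\bar y^+-(\mu/\alpha)d,\qquad y_d=\bar y+\mu(Ad-d^0).
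$$

Let $y$ be M-stationary and let $x=y-\bar y$. For a diagonal matrix $0\le\Lambda\le I$ we have

$$
s=\mu d+\alpha(A+\Lambda)x.\tag{5.3}
$$

Thus (1.3) becomes

$$
\alpha(A+\chi)(A+\Lambda)x+x+\mu(d^0+\chi d)=0.\tag{5.4}
$$

We call $d_j^0+\chi_jd_j$ the *force* of node $j$, and $\theta_j$ its *threshold*. Note that $\chi_j=1$ if $x_j>\theta_j$, and $\chi_j=0$ if $x_j<\theta_j$.

*Foundation forces.* Let $\tau_{-1}=0$ and $\tau_l=\eta2^{-P}(1+\eta)^l$ for $l=0,1,\dots$, up to the first value exceeding $h^{-4}$. In every block and for every $l\ge0$, use two nodes:

* one with threshold $\tau_l$ and force $b^2(\tau_l-\tau_{l-1})\chi_j$;
* one with threshold $-\tau_l$ and force $b^2(\tau_l-\tau_{l-1})(\chi_j-1)$.

Let $f^0$ be the vector of these forces. Then $f^0_jx_j\ge0$ for all $j$.

*Site forces.* For $v\in V$ define

$$
\phi_v(t)=\omega_v\big(-z+\gamma p_v'(z)\big),\qquad z=\operatorname{mid}(-B_v,t/\omega_v,B_v).
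$$

This function has Lipschitz constant at most 2. Let $\zeta_l=\omega_v(-B_v+l\eta)$ for $0\le l\le2B_v/\eta$. In the block of $j_v$, use for each $l\ge1$ a node with threshold $\zeta_l$ and force $8\lambda^2(\phi_v(\zeta_l)-\phi_v(\zeta_{l-1}))\chi_j$. Add the constant $8\lambda^2\phi_v(\zeta_0)$ to one of these forces. Give $j_v$ itself the threshold $0$ and the force $-8\lambda^2\gamma k_v\omega_v(2\chi_{j_v}-1)$.

Let $f^1$ be the vector of site forces, and let $8\lambda^2F_v$ be their sum over the block of $j_v$. The sum of their moduli over that block is at most $C\lambda^2P\omega_v$.

Each block uses $O(P^{21})$ of its $P^{22}$ nodes, so all these nodes can be chosen distinct. At the remaining nodes put $\theta_j=d_j=d^0_j=0$. The data have polynomial magnitude and length.

*Step 3: a preliminary bound.* The eigenvalues of $A$ are at least 16, so

$$
x^T(A+\chi)(A+\Lambda)x\ge\|Ax\|^2-2\|Ax\|\|x\|\ge\|x\|^2.
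$$

Multiplying (5.4) by $x^T$ and using $x^Tf^0\ge0$, we obtain

$$
\|x\|\le h^{-4}\lambda^{-4}\|f^1\|\le h^{-4}.
$$

Thus $x$ lies in the range of the foundation thresholds. Let $\hat x$ be the maximum of $|x_j|$ on a block, and let $o$ be the oscillation of $x$ there. The foundation forces telescope, so their sums over the block satisfy

$$
\sum|f_j^0|\le2b^2\hat x,\qquad\Big|\sum(f_j^0-x_j)\Big|\le Cb^2\big(o+\eta\hat x+\eta2^{-P}\big).\tag{5.5}
$$

In the same way, on the block of $j_v$,

$$
F_v=\phi_v(x_{j_v})-\gamma k_v\omega_v(2\chi_{j_v}-1)+O(o+\eta\omega_v).\tag{5.6}
$$

*Step 4: estimates at every scale.* Dividing (5.4) by $\mu$ gives

$$
(\lambda^4A_0^2+I)x=e-f^1,\qquad e=x-f^0-Rx,
$$

where

$$
R=\lambda^4\big(h^2(A_0\Lambda+\chi A_0)+h^4\chi\Lambda+(h^4/\alpha)I\big).
$$

Extend $x$, $e$ and $f^1$ to $\mathbb Z^2$ by odd reflections in the sides of the square $[0,n+1]^2$. Odd extension commutes with $A_0$, so

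$$
x=G*(e-f^1).\tag{5.7}
$$

On the square define the weight

$$
W(j)=\max\Big\{2^{-P},\ \max_v\omega_v4^{-\|j-j_v\|/(\lambda\rho)}\Big\},
$$

and extend it by even reflections. Then $W(j')\le4^{\|j-j'\|/(\lambda\rho)}W(j)$. The condition on levels in Definition 4.2 gives $\omega_v\le W(j_v)\le C\omega_v$. Since $\rho$ is large,

$$
\sum_{j'}\lambda^{-2}e^{-c\|j-j'\|/\lambda}W(j')\le CW(j),\qquad\sum_we^{-c\|j-j_w\|/\lambda}W(j_w)\le CW(j).\tag{5.8}
$$

Here and in (5.10), $w$ runs over the sites and their mirror images.

Let $X=\max_j|x_j|/W(j)$. Then $|(Rx)_j|\le C\eta XW(j)$. The weight is constant on each block up to a bounded factor, so (5.5) gives $\sum|e_j|\le Cb^2XW$ on each block. By (5.7), (5.8) and Lemma 5.1, neighboring values of $x$ differ by at most $C(X+P)W/\lambda$. Using $b/\lambda\le\eta$ and then (5.5), we obtain on each block

$$
o\le C\eta(X+P)W,\qquad\Big|\sum e_j\Big|\le Cb^2\eta(X+P)W.\tag{5.9}
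$$

In (5.7), replace the kernel on each block by its value at one node of that block, taking the site if there is one. Lemma 5.1, (5.8) and (5.9) yield

$$
x_j=-\sum_w8\lambda^2G(j-j_w)F_w+O\big(\eta(X+P)\big)W(j),\tag{5.10}
$$

where $F_w$ includes the sign of the reflection. Since $|F_w|\le CPW(j_w)$, we get $X\le CP+C\eta(X+P)$. Therefore $X\le CP$.

*Step 5: the signs.* Let $k_v>0$. By (5.3),

$$
s_{j_v}/\mu=-16\lambda^2\gamma k_v\omega_v+O(\eta P\omega_v)<0 .
$$

M-stationarity now gives $\sigma_v:=2\chi_{j_v}-1\in\{\pm1\}$. As $x_{j_v}=y_{j_v}$, we also have $\sigma_vz_v\ge0$. If $k_v=0$, choose either sign. From (5.6) and (5.9),

$$
F_v/\omega_v=-z_v+\gamma\big(p_v'(z_v)-k_v\sigma_v\big)+O(\eta P).\tag{5.11}
$$

*Step 6: the stationarity conditions.* Take $j=j_v$ in (5.10). By Lemma 5.1 and (5.8), replacing $\lambda^2G$ by $g$ costs $O(\eta P\omega_v)$. The factor multiplying $F_w$ in the sum is then $1+O(\eta)$ for $w=v$, and $-\gamma+O(\eta)$ for $\|v-w\|=1$.

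All other sites, and all mirror images, are at distance at least $\sqrt2\lambda\rho-2$ from $j_v$. They are separated from one another by at least $\lambda\rho-2$. By (5.1) and the growth bound on $W$, they contribute $O(Pe^{-\rho}\omega_v)$. Hence

$$
y_{j_v}=-F_v+\gamma\sum_{\|v-w\|=1}F_w+O(\eta P\omega_v).
$$

Insert (5.11) and use $\gamma^2\le\eta$. This gives

$$
\frac{y_{j_v}}{\omega_v}-z_v=-\gamma\Big(p_v'(z_v)-k_v\sigma_v+\sum_{\|v-w\|=1}\frac{\omega_w}{\omega_v}z_w\Big)+O(\eta P).
$$

The bracket is $\partial_v\Phi_\sigma(z)/\omega_v^2$, where $\Phi$ is the objective of the plane program. The left side is nonpositive if $z_v<B_v$, and nonnegative if $z_v>-B_v$. By (5.2), $\eta P/\gamma\le P^{-4}$. So $z$ is a $1/P$-solution. ∎

**Theorem 5.2** *Assume (A).*

1. *Computing an M-stationary point of (1.2) from $n,y_d,u_d$ is PLS-complete. So is computing a local minimizer.*
2. *There is a constant $q$ such that, for $\|y_d\|_\infty,\|u_d\|_\infty\le1$, it is PLS-hard to compute a vector $\tilde y$ with $\|\tilde y-y\|_\infty\le h^q$ for some M-stationary point $y$.*

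**Proof:** Membership in PLS is Proposition 2.1. Given an instance of local MAX-CUT, apply Theorem 4.1 and then Theorem 5.1, enlarging $P$ if necessary. At every M-stationary point, the variables $z_v$ representing the bits of level 1 equal $\pm1$ and encode a locally maximal cut. They are the signs of the corresponding entries $y_{j_v}$. Since local minimizers are M-stationary, statement 1 follows.

These entries satisfy $|y_{j_v}|\ge\omega_v=1/2$. Definition 1.1 is invariant under multiplying $y,y_d,u_d$ by a common positive number, and the data are bounded by a fixed power of $n$. After scaling the data into $[-1,1]$, the same entries exceed $h^q$ in modulus for a suitable constant $q$. Their signs can therefore be read from $\tilde y$. ∎

**Final Remark** Under (A), no globalization of the Newton-like method of [4] can always return an M-stationary point of (1.2) in polynomial time, unless every problem in PLS can be solved in polynomial time. The obstruction does not come from a failure of constraint qualifications or from the choice of the matrices.

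The data in Theorem 5.1 vary from node to node and depend on the mesh, so the result says nothing about refinement with fixed smooth data. The proof uses M-stationarity, rather than C-stationarity, only in Step 5, and it gives no lower bound for C-stationary points. The complexity of those points for (1.2), and the one-dimensional problem, are not settled here.

## References

[1] M. Abramowitz and I.A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, Washington, 1964.

[2] A.A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195(2022), 783-792.

[3] J.M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303(1987), 517-527.

[4] X. Chen and J.J. Ye, *A class of quadratic programs with linear complementarity constraints*, Set-Valued Var. Anal., 17(2009), 113-133.

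[5] C. Christof, C. Clason, C. Meyer and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields, 8(2018), 247-276.

[6] A. Deligkas, M. Fasoulakis and S.D. Ioannidis, *The complexity of KKT points of quadratic programs with polynomially-bounded coefficients*, arXiv:2611.03945, 2026.

[7] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, Proc. STOC 2024; arXiv:2311.13738.

[8] F. Harder, P. Mehlitz and G. Wachsmuth, *Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method*, SIAM J. Optim., 31(2021), 1459-1488.

[9] D.S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32(1985), 130-136.

[10] Z. Hu, X. Liu, S. Zeng and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

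[11] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, *How easy is local search?*, J. Comput. System Sci., 37(1988), 79-100.

[12] A. Kontogiannis, I. Panageas and V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization*, arXiv:2604.02285, 2026.

[13] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20(1980), 223-228.

[14] M.W. Krentel, *On finding and verifying locally optimal solutions*, SIAM J. Comput., 19(1990), 742-749.

[15] R. Oliveira and B.M. Terhal, *The complexity of quantum spin systems on a two-dimensional square lattice*, Quantum Inf. Comput., 8(2008), 900-924.

[16] A.A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20(1991), 56-87.

[17] L. Tian and A.M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

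[18] I. Wegener, *The Complexity of Boolean Functions*, Wiley-Teubner, 1987.
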